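# Polynomial-time recovery of block-sparse signals beyond the convex restricted isometry limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed $l_2/l_1$ minimization recovers every block $k$-sparse signal when the block restricted isometry constant satisfies $\delta_{2k}<1/\sqrt2=0.7071\ldots$, and this constant is sharp for that method. Non-convex $l_2/l_q$ minimization tolerates larger constants, but its guarantees concern global minimizers, which are hard to compute. We ask how much of this advantage an efficient algorithm can retain. We give a deterministic algorithm that recovers every block $k$-sparse signal from every matrix with $\delta_{2k}\le0.72$, for arbitrary block sizes, including size one. It is stable and robust to noise. Its number of arithmetic operations is polynomial in the dimensions, with a very large exponent, and logarithmic in the dynamic range or inverse accuracy. We also show that, if a planted nonnegative sparse vector is hard to find in a random subspace, then no polynomial-time algorithm works for all matrices with $\delta_{2k}\le0.7446$. We support this hypothesis by an unconditional low-degree bound.

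**Keywords:** Block-sparse recovery, Block-RIP, Non-convex recovery, Moment relaxation, Computational threshold

## 1 Introduction

Compressed sensing reconstructs a sparse signal from few linear measurements $y=\Phi x$. The restricted isometry property (RIP) of Candès and Tao [1] is the standard condition under which this can be done efficiently for all sparse signals at once. In many applications the non-zero entries occupy a few prescribed blocks. Eldar and Mishali [2] introduced the block-RIP for such signals and proved that mixed $l_2/l_1$ minimization succeeds when $\delta_{2k}<\sqrt2-1$.

The convex method is now completely understood in these terms. Cai and Zhang [3] proved that $\delta_{tk}<\sqrt{1-1/t}$ suffices for $l_1$ minimization when $t\ge4/3$, and Li and Chen [4] extended this to blocks. Davies and Gribonval [5] constructed matrices with $\delta_{2k}$ arbitrarily close to $1/\sqrt2$ on which $l_1$ minimization fails. Uniqueness of the sparse solution, however, needs only $\delta_{2k}<1$.

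Non-convex methods were proposed to enter the gap. Wang, Wang and Xu [6] showed that $l_2/l_q$ minimization with small $q$ succeeds when $\delta_{2k}<1/2$, which improved on the convex bound of that time. They also proposed an iteratively reweighted least-squares (IRLS) solver. For ordinary sparsity, any $\delta_{2k}<1$ suffices once $q$ is small enough [7], and the sharp constants are known [8]. These theorems concern the global minimizer. Computing it is NP-hard in general [9], and the recovery guarantee for non-convex IRLS in [10] is local. To our knowledge, no polynomial-time method has been shown to work under any bound on $\delta_{2k}$ larger than $1/\sqrt2$.

Two recent results are related. Lin, Mirrokni and Woodruff [11] show, under a small-set expansion hypothesis, that efficient sparse least squares must enlarge the support almost linearly in the restricted condition number. Their result concerns the order of growth and does not locate a numerical RIP threshold. Chandrasekaran, Meka and Stavropoulos [12] treat arbitrary matrices, but for random supports and prediction error.

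This article takes up the question behind [6]: does non-convexity give a weaker recovery condition that an efficient algorithm can attain? We prove that it does, with the condition $\delta_{2k}\le0.72$. Under an explicit average-case hypothesis, we also prove that no efficient algorithm can go beyond $(7+4\sqrt2)/17=0.7445\ldots$.

Several of our tools are borrowed. Removing large eigenvalues from the covariance of a moment relaxation is the idea of global correlation rounding [13]. We do it by reweighting, as in [14], with linear factors as in stochastic localization [15]. Sampling a Gaussian vector with the relaxed covariance goes back to [16], and our outer loop is the relaxation method [17], used in the round-or-cut manner. Testing the RIP on random sparse vectors with a prescribed mean underlies [3]. Our hardness reduction is close to those from negatively spiked sparse PCA in [18,19]. The main new ingredient is a pair of test vectors showing that, for $\delta_{2k}\le0.72$, a relaxed solution with no large covariance eigenvalue either is accurate or violates an explicit valid inequality.

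Sections 2, 3 and 4 set up the problem. Section 5 proves the recovery conditions, using the algorithm of Section 6. Section 7 gives the conditional limit, and Section 8 concludes.

## 2 Block-sparsity

A vector $x\in\mathbb R^N$ is divided into blocks $x[1],\dots,x[m]$ of arbitrary sizes $d_1,\dots,d_m$. The matrix $\Phi\in\mathbb R^{M\times N}$ is divided into corresponding column blocks $\Phi[i]$.

**Definition 1** ([2]). A vector is *block $k$-sparse* if at most $k$ of its blocks are non-zero.

We assume that $k$ is known and $2k\le m$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{2,1}=\sum_i\|x[i]\|$, and $x_T$ for the restriction of $x$ to a set $T$ of blocks. The set of the $k$ largest blocks of $x$ is $T_0$.

The letter $C$ denotes absolute constants that may change from line to line. An *operation* is an arithmetic operation, comparison or square root on real numbers. In expressions of the form $v^2/\pi$ we use the convention $0/0=0$.

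## 3 Block-RIP

**Definition 2** ([2]). The block-RIP constant $\delta_n$ is the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$
for all block $n$-sparse $v$.

The constant grows slowly with the order:
$$\delta_n\le\delta_j\bigl(1+4(n/j-1)\bigr)\qquad(n\ge j\ge2).\tag{1}$$
To see this, put $E=\Phi^T\Phi-I$, let $v$ be supported on $n$ blocks, and let $T$ be a uniformly random set of $j$ of them. With $\beta=j/n$ and $\alpha=\beta(j-1)/(n-1)$,
$$\mathbb E\,v_T^TEv_T=\alpha\,v^TEv+(\beta-\alpha)\sum_iv[i]^TE_{ii}v[i].$$
Hence $|v^TEv|\le\delta_j(2\beta/\alpha-1)\|v\|^2$, which implies (1).

In all the lemmas below we assume $\delta_{2k}\le0.7201$, and we multiply $\Phi$ and $y$ by $\sqrt{3.575}$. Put
$$b=6.15,\qquad\eta_0=0.0006.$$
By (1), every block $n$-sparse $v$ then satisfies
$$\Bigl(1+\eta_0-11\bigl(\tfrac n{2k}-1\bigr)_+\Bigr)\|v\|^2\le\|\Phi v\|^2\le\Bigl(b+11\bigl(\tfrac n{2k}-1\bigr)_+\Bigr)\|v\|^2.\tag{2}$$

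## 4 Non-convex recovery method

We work directly with the sparsity constraint. Introduce a candidate signal $u\in\mathbb R^N$ and support indicators $s\in\mathbb R^m$, subject to
$$s_i^2-s_i=0,\qquad s_iu[i]-u[i]=0\qquad(1\le i\le m).\tag{3}$$

The method repeatedly halves the error of a block $k$-sparse estimate $\hat x$. After a normalization described in Section 6, each halving step faces the following situation, where $\varepsilon$ is a small absolute constant and $k\ge1/\varepsilon$:
$$x\text{ is supported in a set }S\text{ of }k\text{ blocks},\quad\|x-\hat x\|\le1,\quad\max_i\|\hat x[i]\|\le1,\quad\|y-\Phi x\|^2\le\varepsilon.\tag{4}$$
We use the coordinates $\xi=(u-\hat x,\ s/\sqrt k)$. The true point $\xi^*$ corresponds to $(u,s)=(x,1_S)$ and has $\|\xi^*\|^2\le2$.

**Definition 3.** A *moment functional* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}$ vanishes on the polynomials in (3), and the covariance
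$$\Sigma=\tilde{\mathbb E}\,\xi\xi^T-(\tilde{\mathbb E}\xi)(\tilde{\mathbb E}\xi)^T$$
is positive definite. It is *diffuse* if $\tilde{\mathbb E}\|\xi\|^2\le4$ and $\Sigma\preceq\varepsilon I$.

A moment functional need not come from a probability distribution on the solutions of (3). We write
$$p_i=\tilde{\mathbb E}s_i,\qquad\bar p_i=1-p_i,\qquad\bar x=\tilde{\mathbb E}u,\qquad B=\{i:p_i>0.99\}.$$
The variance of $s_i$ is $p_i\bar p_i$, so $0<p_i<1$.

The idea is as follows. If the relaxed solution is uncertain along a few directions, reweighting removes that uncertainty. If it is uncertain along many directions, a Gaussian combination of them improves the sparse vectors on which we test the RIP. This second effect is what passes $1/\sqrt2$.

## 5 Sufficient block-sparse recovery conditions

For $x\ne0$, let $R(x)$ be $\|x\|$ divided by the smallest norm of a non-zero block.

**Theorem 1 (Noiseless recovery).** *There is a deterministic algorithm with the following property. If*
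$$\delta_{2k}\le0.72,$$
*then for every non-zero block $k$-sparse $x$ it returns $x$ from $(\Phi,\Phi x,k)$ in at most $(MN)^C\log(2R(x))$ operations.*

**Remark 1.** The constant $C$ does not depend on $k$ or on the block sizes. The matrices of [5], tensored with $I_d$, include examples with $\delta_{2k}\le0.72$ on which $l_2/l_1$ minimization fails. Thus the convex limit is not the limit of polynomial-time recovery, for any block length.

We need four lemmas. The first extends (2) to vectors that are sparse only on average.

**Lemma 1.** *Let $v\in\mathbb R^N$ and $\pi\in[0,1]^m$, with $v[i]=0$ whenever $\pi_i=0$. Put*
$$\mathcal T=\sum_i\frac{\|v[i]\|^2}{\pi_i},\qquad\Delta=\Bigl(\frac1{2k}\sum_i\pi_i-1\Bigr)_++k^{-1/2}.$$
*Then*
$$(1+\eta_0-22\Delta)\mathcal T\le\|\Phi v\|^2+\sum_i\Bigl(\frac1{\pi_i}-1\Bigr)\|\Phi[i]v[i]\|^2\le(b+22\Delta)\mathcal T.$$

*Proof.* Select each block independently with probability $\pi_i$. Let $X[i]=v[i]/\pi_i$ on selected blocks and $X[i]=0$ elsewhere. Then $\mathbb E\|X\|^2=\mathcal T$, and $\mathbb E\|\Phi X\|^2$ is the middle expression.

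Let $n$ be the number of selected blocks and $\bar n=\sum_i\pi_i$. Given that a particular block is selected, the expectation of $(n-2k)_+$ is at most $1+(\bar n-2k)_++\sqrt{\bar n}\le4k\Delta$. Hence $\mathbb E[(n/2k-1)_+\|X\|^2]\le2\Delta\mathcal T$. Apply (2) to $X$ and take expectations. ∎

The second lemma supplies the parameters of the test vectors. Fix
$$\theta=0.13,\qquad\rho_*=52/123.$$
For $p\in(0,1)$ let $\bar p=1-p$ and $\gamma\sim N(0,p\bar p)$. Given numbers $a$ and $\tau$, we write
$$\lambda=\theta-\tau,\qquad\ell=a-p+\tau\gamma,\qquad\beta_1=a+\lambda\bar p,\qquad\beta_0=a-\lambda p.$$

**Lemma 2.** *For every $p\in(0,1)$ there are explicit numbers $a,\tau,n_L\ge0$, $\rho_0\in[0,1]$, $\rho_1\in[1/3,1]$, and a function $\pi:\mathbb R\to[0,1]$, with the following properties.*

*(i) $\mathbb E\pi(\gamma)\le\min(1,p/\bar p)$ and $p\rho_1+\bar p\rho_0\le2p$. Also, $\pi(\gamma)=0$ only if $\ell=0$, and $\rho_0=0$ only if $\beta_0=0$.*

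*(ii) $\bar p\,\mathbb E[\ell^2(1/\pi(\gamma)-1)]\le n_L$. With $n_U=p\beta_1^2(1/\rho_1-1)+\bar p\beta_0^2(1/\rho_0-1)$,*
$$(b-1)\bigl(a^2+\max(n_L,n_U)\bigr)\le p\bar p\,(1+\tau^2-b\lambda^2).\tag{5}$$

*(iii) The numbers $\tau$, $\rho_0$, $|\rho_1-\rho_*|$, $|\beta_1-\theta|$ and the Lipschitz constant of $\pi$ are at most $Cp$. The numbers $a^2$, $n_L/\bar p$, $\beta_0^2(1/\rho_0-1)$ and $\|\ell^2(1/\pi(\gamma)-1)\|_{L^2}$ are at most $Cp\bar p$.*

*Proof.* **The case $p>0.41$.** Take $a=0$, $\tau=\theta$, $\rho_1=1$, $\rho_0=0$, and the constant function $\pi=\min(1,p/\bar p)$. Then $\lambda=\beta_0=\beta_1=n_U=0$, and we may take
$$n_L=p\bar p\,(1+\theta^2\bar p/p)(\bar p-p)_+.$$
Since $5.15\cdot1.025\cdot0.18<1$, inequality (5) holds. The other assertions are immediate, because $\pi=1$ and $n_L=0$ for $p\ge1/2$.

**The case $p\le0.41$.** Put
$$(w,K)=\begin{cases}(0.385+p/3,\ 1.023),&p\le1/3,\\(0.6,\ 1.062),&1/3<p\le0.41,\end{cases}$$
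and
$$a=(1-w)p,\qquad\tau=p/2,\qquad A=(1-w)/2,\qquad\rho_j=\beta_j/A\quad(j=0,1).$$

We first check the ranges of $\rho_0$ and $\rho_1$. Clearly $\beta_0>0$, and
$$\beta_1=0.13+(0.37-w)p+p^2/2\ge0.1035\ge A/3.$$
Moreover $A-a\ge0.4(1/2-p)$. This is at least $\lambda\bar p$, and it is at least $-\lambda p$ because $-\lambda p\le0.031$. Hence $\rho_0,\rho_1\le1$. Also $p\rho_1+\bar p\rho_0=a/A=2p$.

We have $n_U=Aa-a^2-\lambda^2p\bar p$. So the part of (5) involving $n_U$ is equivalent to
$$2.575(1-w)^2\le\bar p\,(0.9831+0.13p).\tag{6}$$
On $[0,1/3]$ the left side is convex and the right side is concave. At the two endpoints, (6) follows from $0.974<0.983$ and $0.654<0.684$. On $(1/3,0.41]$ the left side equals $0.412$ and the right side exceeds $0.59$.

Next write $\ell=-wpY$, where $Y\sim N(1,\sigma^2)$ and $\sigma=\sqrt{p\bar p}/(2w)$. In the first range $\sigma\le1/2$, because the quadratic $w^2-p\bar p$ has negative discriminant. In the second range $\sigma\le0.41$. Define
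$$\pi(\gamma)=\min(1,|Y|/T),\qquad T=1.0085\,\bar p/p.$$
For a standard normal variable $Z$,
$$\mathbb E(Z-2)_+<0.0085,\quad\mathbb E(Z-2)_+^2<0.0058,\quad\mathbb E(Z-1)_+<0.0834,\quad\mathbb E(Z-1)_+^2<0.0754.$$
Expectations of convex functions of $Y$ increase with $\sigma$. Therefore $\mathbb E|Y|\le1.0085$, which completes (i).

The function $|Y|(|Y|/T-1)_+$ is also convex in $Y$, and it decreases with $T$. In the first range $T\ge2$, and its expectation is at most $0.005$. In the second range $T\ge1.41$, and its expectation is at most $0.044$. In both bounds the event $Y<-T$ contributes less than $10^{-6}$. It follows that
$$\mathbb E\,Y^2(1/\pi-1)=T\,\mathbb E|Y|-\mathbb EY^2+T\,\mathbb E|Y|(|Y|/T-1)_+\le K\bar p/p-1-\sigma^2.$$
We may therefore take $n_L=p\bar p\,[w^2(K\bar p-p)-\tau^2\bar p]$. The part of (5) involving $n_L$ becomes
$$\frac p{\bar p}(1-w)^2+w^2(K\bar p-p)+\frac{p^3}4\le\frac{0.896065+0.7995p}{5.15}.\tag{7}$$

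In the second range the left side of (7) is convex. At the two endpoints, (7) follows from $0.2242<0.2257$ and $0.2065<0.2376$.

In the first range, multiply the difference of the two sides by $\bar p$ and expand. The result is at least
$$g(p)=0.0223-0.2081p+0.623p^2-0.542p^3.$$
This cubic is convex on $[0,1/3]$, with $g(1/4)=0.00074375$ and $g'(1/4)=0.001775$. Its tangent at $1/4$ is positive on that interval, so (7) holds.

Finally, (iii) is read off from the formulas. Here $\rho_*$ is the value of $\rho_1$ at $p=0$, and $\ell^2(1/\pi-1)\le w^2p^2T|Y|$. ∎

The third lemma is the central step.

**Lemma 3.** *There is an absolute constant $\varepsilon>0$ with the following property. Assume (4) and $k\ge1/\varepsilon$, and let $\tilde{\mathbb E}$ be a diffuse moment functional. From $\tilde{\mathbb E},\Phi,y,\hat x$ one can compute, in $(MN)^C$ operations, quadratic polynomials $P_1,\dots,P_4$ in $\xi$ with coefficients at most $N^C$ in absolute value, such that:*

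*(a) $P_j(\xi^*)\ge0$ for every $j$;*

*(b) if $\tilde{\mathbb E}P_j\ge-\varepsilon$ for every $j$, then $\|\bar x_B-x\|\le1/4$.*

*Proof.* The constants $C$ in this proof do not depend on $\varepsilon$, which is chosen last. In every expression concerning block $i$, the parameters of Lemma 2 are evaluated at $p=p_i$.

**Notation.** Put
$$h=u-\bar x,\qquad\mu_i=\bar x[i]/p_i,\qquad\omega_i=u[i]-s_i\mu_i,\qquad\Omega_i=\tilde{\mathbb E}\|\omega_i\|^2.$$
Then $h[i]=(s_i-p_i)\mu_i+\omega_i$, and (3) gives $\tilde{\mathbb E}\omega_i=\tilde{\mathbb E}s_i\omega_i=0$. Consequently
$$V:=\tilde{\mathbb E}\|h\|^2=\sum_i\bigl(p_i\bar p_i\|\mu_i\|^2+\Omega_i\bigr)\le4.\tag{8}$$
Diffuseness also gives $\sum_ip_i\le4k$ and $\|x-\bar x\|\le3$.

Let $\gamma\in\mathbb R^m$ be a centered Gaussian vector whose covariance is that of $s$ under $\tilde{\mathbb E}$. This covariance is at most $\varepsilon kI$. Define $c\in\mathbb R^N$ and a linear map $H:\mathbb R^m\to\mathbb R^N$ by $c[i]=a\mu_i$ and $(H\gamma)[i]=\tau\gamma_i\mu_i$. The two test vectors are
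$$L=c+h+H\gamma,\qquad U=c+\theta h-H(s-p).\tag{9}$$
At the true point,
$$L[i]=\ell\mu_i,\quad U[i]=\beta_0\mu_i\quad(i\notin S),\qquad U[i]=\beta_1\mu_i+\theta\omega_i\quad(i\in S).$$

Two affine functions will control the sizes of the sampled supports:
$$f_L=\frac{k+\sum_i(1-s_i)\min(1,p_i/\bar p_i)}{2k}-1,$$
$$f_U=\frac{\rho_*k+\sum_i\bigl[s_i(\rho_1-\rho_*)+(1-s_i)\rho_0\bigr]}{2k}-1.$$
For either of them set
$$\mathcal R(f)=(\tilde{\mathbb E}f)_++2\sqrt\varepsilon+(f-\tilde{\mathbb E}f)^2/\sqrt\varepsilon.$$
This is a quadratic polynomial, and $\mathcal R(f)\ge f_++\sqrt\varepsilon$ pointwise.

Write $Q_i(v)=b\|v\|^2-\|\Phi[i]v\|^2$, so that $0\le Q_i(v)\le(b-1)\|v\|^2$. For a sufficiently large absolute constant $C_1$, define
$$P_1=k-\sum_is_i,\qquad P_2=\varepsilon-\|\Phi u-y\|^2,$$
$$P_3=\mathbb E_\gamma\bigl[\|\Phi L\|^2-(1+\eta_0)\|L\|^2\bigr]+\sum_i(1-s_i)\frac{n_L}{\bar p_i}\bigl(\|\Phi[i]\mu_i\|^2-\|\mu_i\|^2\bigr)+C_1\mathcal R(f_L),$$
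$$P_4=b\|U\|^2-\|\Phi U\|^2+\sum_i\Bigl[\Bigl(\frac1{\rho_1}-1\Bigr)Q_i(s_i\beta_1\mu_i+\theta\omega_i)+(1-s_i)\Bigl(\frac1{\rho_0}-1\Bigr)\beta_0^2Q_i(\mu_i)\Bigr]+C_1\mathcal R(f_U).$$

The Gaussian expectation involves only the covariance, so these polynomials are computed without sampling. Their coefficients are at most $N^C$. This follows from (8), Lemma 2(iii), the bound $\|p_i\mu_i\|\le3$, and the identity $s_i\beta_1\mu_i+\theta\omega_i=\theta u[i]+s_i(\beta_1-\theta)\mu_i$.

**Proof of (a).** The claims for $P_1$ and $P_2$ follow from (4).

For $P_3$, fix $\gamma$ and apply the lower bound of Lemma 1 to $L$ at the true point. Use probability $1$ on $S$ and $\pi(\gamma_i)$ off $S$. We obtain
$$(1+\eta_0)\|L\|^2\le\|\Phi L\|^2+\sum_{i\notin S}\ell^2\Bigl(\frac1{\pi(\gamma_i)}-1\Bigr)\bigl(\|\Phi[i]\mu_i\|^2-\|\mu_i\|^2\bigr)+22\Delta\mathcal T.\tag{10}$$

By (8) and Lemma 2(iii), both $\|c\|$ and $\mathbb E\|H\gamma\|^2$ are bounded. Since $H\gamma$ is Gaussian, so is $\mathbb E\|H\gamma\|^4$. Together with $\|x-\bar x\|\le3$ and the last bound in Lemma 2(iii), this gives $\|\mathcal T\|_{L^2}\le C$.

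By Lemma 2(i), the quantity $n=k+\sum_{i\notin S}\pi(\gamma_i)$ satisfies $\mathbb En/(2k)-1\le f_L(\xi^*)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}n\le\varepsilon k\cdot C\sum_ip_i^2\le C\varepsilon k^2.$$
Thus $\|\Delta\|_{L^2}\le C\,\mathcal R(f_L)(\xi^*)$. Take expectations in (10), and use Lemma 2(ii) and the Cauchy–Schwarz inequality. This proves $P_3(\xi^*)\ge0$.

For $P_4$, apply the upper bound of Lemma 1 to $U$ at the true point. Use probability $\rho_1$ on $S$ and $\rho_0$ off $S$. Since $|S|=k$, we have
$$\Delta=f_U(\xi^*)_++k^{-1/2}\le\mathcal R(f_U)(\xi^*).$$
It remains to check that $\mathcal T\le C$. The $i$th block of $H(1_S-p)$ has squared norm at most $Cp_i\bar p_i\|\mu_i\|^2$ for $i\in S$, and at most $\|x[i]-\bar x[i]\|^2$ for $i\notin S$. Hence $\|U\|\le C$. The bound on $\mathcal T$ now follows from $\rho_1\ge1/3$, Lemma 2(iii) and (8).

**Proof of (b).** The assumptions on $P_1$ and $P_2$ give
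$$\sum_ip_i\le k+\varepsilon,\qquad\|\Phi\bar x-y\|^2+\tilde{\mathbb E}\|\Phi h\|^2\le2\varepsilon.\tag{11}$$
By (11) and Lemma 2(i), $\tilde{\mathbb E}f_L\le\varepsilon$ and $\tilde{\mathbb E}f_U\le\varepsilon$. In both functions the coefficient of $s_i$ is at most $Cp_i/k$ in absolute value, so their variances under $\tilde{\mathbb E}$ are at most $C\varepsilon$. Therefore
$$\tilde{\mathbb E}\mathcal R(f_L)+\tilde{\mathbb E}\mathcal R(f_U)\le C\sqrt\varepsilon.$$

The moments of a single block are
$$\tilde{\mathbb E}\mathbb E_\gamma\|L[i]\|^2=\bigl(a^2+(1+\tau^2)p_i\bar p_i\bigr)\|\mu_i\|^2+\Omega_i,$$
$$\tilde{\mathbb E}\|U[i]\|^2=\bigl(a^2+\lambda^2p_i\bar p_i\bigr)\|\mu_i\|^2+\theta^2\Omega_i.$$
Under $\tilde{\mathbb E}$, the $i$th bracket in $P_4$ has value at most $n_UQ_i(\mu_i)+2(b-1)\theta^2\Omega_i$. In particular, $\tilde{\mathbb E}P_4\ge-\varepsilon$ implies $\tilde{\mathbb E}\|\Phi U\|^2\le C$.

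Because $\gamma$ and $s-p$ have the same covariance,
$$\tilde{\mathbb E}\mathbb E_\gamma\|\Phi L\|^2=\|\Phi c\|^2+\tilde{\mathbb E}\|\Phi h\|^2+\tilde{\mathbb E}\|\Phi H(s-p)\|^2,$$
$$\tilde{\mathbb E}\|\Phi U\|^2=\|\Phi c\|^2+\tilde{\mathbb E}\|\Phi H(s-p)-\theta\Phi h\|^2.$$
The map $F\mapsto(\tilde{\mathbb E}\|F\|^2)^{1/2}$ is a seminorm on affine vector functions. So (11) and the triangle inequality yield
$$\tilde{\mathbb E}\mathbb E_\gamma\|\Phi L\|^2\le\tilde{\mathbb E}\|\Phi U\|^2+C\sqrt\varepsilon.\tag{12}$$

Now add the assumed inequalities for $P_3$ and $P_4$, and use (12) and $\tilde{\mathbb E}\mathbb E_\gamma\|L\|^2\ge V$. Write $\|\Phi[i]\mu_i\|^2=e_i\|\mu_i\|^2$ with $e_i\in[1,b]$. We obtain
$$\eta_0V+\sum_iF_i\|\mu_i\|^2+\bigl(1-(3b-2)\theta^2\bigr)\sum_i\Omega_i\le C\sqrt\varepsilon,$$
where
$$F_i=p_i\bar p_i(1+\tau^2-b\lambda^2)-(b-1)a^2-(e_i-1)n_L-(b-e_i)n_U.$$
Inequality (5) gives $F_i\ge0$, and $(3b-2)\theta^2<0.28$. Hence $V\le C\sqrt\varepsilon$.

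Finally, (8) gives $\sum_{i\notin B}\|\bar x[i]\|^2/p_i\le100V$. Lemma 1 with probabilities $p_i$ then gives $\|\Phi\bar x_{B^c}\|^2\le CV$. By (4) and (11),
$$\|\Phi(\bar x_B-x)\|\le C\varepsilon^{1/4}.$$
Since $|B|\le1.02k$, the vector $\bar x_B-x$ has at most $2.02k$ non-zero blocks, and the lower constant in (2) is at least $0.89$. Thus $\|\bar x_B-x\|\le C\varepsilon^{1/4}$, which is at most $1/4$ for a small enough absolute $\varepsilon$. ∎

From now on $\varepsilon\le1/4$ is fixed as in Lemma 3.

**Lemma 4.** *Let $k\ge1/\varepsilon$. There is a deterministic procedure that, given $\Phi$, $y$, a block $k$-sparse $\hat x$ and $r>0$, returns a block $k$-sparse $x'$ in $(MN)^C$ operations. If $x$ is block $k$-sparse, $\|x-\hat x\|\le r$ and $\|y-\Phi x\|\le\sqrt\varepsilon\,r$, then $\|x-x'\|\le r/2$.*

The procedure and its proof are given in Section 6.

*Proof of Theorem 1.* If $k<1/\varepsilon$, try all supports of size $k$.

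Otherwise put $\hat x_0=0$ and $r_j=2^{1-j}\|y\|$, and obtain $\hat x_{j+1}$ from $(\hat x_j,r_j)$ by Lemma 4. Since $\|x\|\le\|y\|$, induction gives $\|x-\hat x_j\|\le r_j$. After each step, solve the least-squares problem on the support of $\hat x_j$, and stop if its residual is zero.

A block $k$-sparse vector with zero residual equals $x$, by (2). Once $r_j$ is below the smallest non-zero block norm of $x$, the support of $\hat x_j$ contains that of $x$, and the test succeeds. This takes at most $\log_2R(x)+C$ steps. ∎

We next allow noise and signals that are only approximately block-sparse.

**Theorem 2 (Noisy recovery).** *Let $\delta_{2k}\le0.72$ and $y=\Phi x+z$, with $x\in\mathbb R^N$ and $z\in\mathbb R^M$ arbitrary. Given $(\Phi,y,k)$ and an integer $J\ge1$, a deterministic algorithm computes in $(MN)^CJ$ operations a vector $x^*$ with*
$$\|x-x^*\|\le C\Bigl(\frac{\|x_{T_0^c}\|_{2,1}}{\sqrt k}+\|z\|+2^{-J}\|y\|\Bigr).\tag{13}$$

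**Remark 2.** Apart from the accuracy term, (13) has the same form as the error bound for $l_2/l_1$ minimization below $1/\sqrt2$. The algorithm does not need to know the noise level.

*Proof of Theorem 2.* Suppose first that $x$ is block $k$-sparse, and assume only $\delta_{2k}\le0.7201$. If $k<1/\varepsilon$, exhaustive least squares has error at most $2\|z\|$. If $y=0$, return $0$.

Otherwise compute $\hat x_0,\dots,\hat x_J$ as above and return the one with the smallest residual. Let $j\le J$ be the largest index such that $\|z\|\le\sqrt\varepsilon\,r_i$ for all $i<j$.

If $j=0$, then $\|x\|\le\|y\|+\|z\|\le C\|z\|$. If $j\ge1$, then $\|x\|\le r_0$, and Lemma 4 gives
$$\|x-\hat x_j\|\le r_j\le\max\bigl(r_J,\ \|z\|/\sqrt\varepsilon\bigr).$$
In both cases (2) gives
$$\|x-x^*\|\le\|y-\Phi\hat x_j\|+\|z\|\le C\bigl(\|z\|+2^{-J}\|y\|\bigr).$$

For general $x$, put $k'=k+\lfloor10^{-5}k\rfloor$. By (1), $\delta_{2k'}\le0.7201$. Let $v$ be the part of $x$ outside its $k'$ largest blocks, and let $\Xi=\|x_{T_0^c}\|_{2,1}$. Each block of $v$ has norm at most $\Xi/(k'-k+1)$, so $\|v\|\le C\,\Xi/\sqrt k$. Splitting $v$ into successive groups of $k$ blocks in decreasing order gives
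$$\|\Phi v\|\le C\bigl(\|v\|+\Xi/\sqrt k\bigr).$$
Apply the first part with sparsity $k'$, signal $x-v$ and noise $z+\Phi v$. ∎

## 6 An iteratively reweighted moment algorithm

We now give the procedure of Lemma 4. Scale so that $r=1$. Let $x^\flat$ consist of the blocks of $\hat x$ with norm greater than $1$. Under the hypotheses of the lemma these blocks lie in the support of $x$. Replacing $(x,\hat x,y)$ by $(x-x^\flat,\hat x-x^\flat,y-\Phi x^\flat)$ therefore puts us in situation (4).

Let $D=\lceil256/\varepsilon^2\rceil+1$. Let $\mathcal A$ be the affine space of linear functionals $\Lambda$ on polynomials in $\xi$ of degree at most $D+2$ such that $\Lambda1=1$, and $\Lambda(fg)=0$ whenever $\deg f\le D$ and $g$ is one of the polynomials in (3). We identify $\Lambda$ with the vector of its values on monomials and use the Euclidean norm.

Let $\nu$ be the distribution in which the $s_i$ are independent fair bits and $u[i]=s_ig_i$, with independent standard Gaussian vectors $g_i$. It is supported on the solutions of (3). Under $\nu$, the covariance of $\xi$ lies between $I/(4k)$ and $I$, and $\mathbb E_\nu\|\xi\|^2\le2N$. Put $\zeta=N^{-C_2}$ for a sufficiently large absolute constant $C_2$.

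**Algorithm 1 (One halving step).**

*Step 1.* Let $\Lambda$ be evaluation at the point where $u=\hat x$ and $s$ is the indicator of the support of $\hat x$.

*Step 2.* Set $W=1$. Write $\Lambda_W(f)=\Lambda(Wf)$, and let $\bar\xi$ and $\Sigma_W$ be the mean and covariance of $\xi$ under $\Lambda_W$. Carry out the first applicable instruction.

- (a) If $\Lambda_W\|\xi\|^2>3$, set $P=2-\|\xi\|^2$ and go to Step 3.
- (b) If $v^T\Sigma_Wv<-\zeta/(8k)$ for a unit vector $v$, set $P=\langle v,\xi-\bar\xi\rangle^2$ and go to Step 3.
- (c) If $v^T\Sigma_Wv>\varepsilon/2$ for a unit vector $v$, choose its sign so that $\langle\Sigma_Wv,\bar\xi\rangle\ge0$. Replace $W$ by $W\cdot(1+\langle v,\xi-\bar\xi\rangle/4)$ and repeat these tests.
- (d) Put $\tilde{\mathbb E}=(1-\zeta)\Lambda_W+\zeta\mathbb E_\nu$, and compute $P_1,\dots,P_4$. If $\tilde{\mathbb E}P_j<-\varepsilon$ for some $j$, set $P=P_j$ and go to Step 3. Otherwise return the $k$ largest blocks of $x^\flat+\bar x_B$.

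*Step 3.* Replace $\Lambda$ by its orthogonal projection onto $\{\Lambda'\in\mathcal A:\Lambda'(WP)\ge0\}$, and return to Step 2.

The tests in (b) and (c) are done by symmetric Gaussian elimination. The projection in Step 3 is also linear algebra, in dimension at most $N^C$.

*Proof of Lemma 4.* Assume the hypotheses on $x$, and let $\Lambda^*\in\mathcal A$ be evaluation at $\xi^*$.

**Step 2 ends after boundedly many reweightings.** If neither (a) nor (b) applies, then
$$\|\bar\xi\|^2=\Lambda_W\|\xi\|^2-\operatorname{tr}\Sigma_W\le4.$$
Since $\|\xi^*\|\le\sqrt2$, the factor introduced in (c) is positive at $\xi^*$. It preserves the identity $\Lambda W=1$ and changes the mean to $\bar\xi+\Sigma_Wv/4$. Thus each use of (c) increases $\|\bar\xi\|^2$ by at least $\varepsilon^2/64$. It follows that $\deg W\le D$ and $W(\xi^*)>0$ throughout.

**Any output is correct.** In (d), the covariance of the mixture is the corresponding mixture of the two covariances, plus a positive semidefinite rank-one term of norm at most $C\zeta N$. It therefore lies between $\zeta I/(8k)$ and $\varepsilon I$. Also $\tilde{\mathbb E}\|\xi\|^2\le4$. So $\tilde{\mathbb E}$ is a diffuse moment functional.

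If the algorithm returns, Lemma 3(b) shows that $x^\flat+\bar x_B$ is within $1/4$ of the original signal. Keeping its $k$ largest blocks at most doubles the error.

**There are polynomially many projections.** Every $P$ sent to Step 3 has $P(\xi^*)\ge0$; in case (d) this is Lemma 3(a). Hence $\Lambda^*$ belongs to the convex set onto which we project. The distance $\|\Lambda-\Lambda^*\|$ is initially at most $C$ and never increases. In particular $\Lambda$ stays bounded, and the coefficient vector of $WP$ has norm at most $N^C$.

In every case $\Lambda(WP)\le-\zeta/(8k)$. For (d), this holds because the coefficient bound of Lemma 3 and the choice of $C_2$ give $\zeta|\mathbb E_\nu P|\le\varepsilon/2$.

Each projection therefore moves $\Lambda$ by at least $N^{-C}$. It decreases $\|\Lambda-\Lambda^*\|^2$ by at least the square of the distance moved. So the algorithm returns within $(MN)^C$ operations.

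On inputs that violate the hypotheses, we stop and return the original $\hat x$ if this operation count is exceeded or an instruction cannot be carried out. ∎

## 7 A conditional limit on efficient recovery

We now bound the condition under which any efficient algorithm can work.

Fix $\eta\in(0,1)$, and put $n=k^3$ and $M_0=\lceil k\log^2k\rceil$. Choose a uniformly random set $S\subset\{1,\dots,n\}$ of size $k$. Draw independent entries uniformly from $[1,1+\eta]$ on $S$, put zeros elsewhere, and normalize to a unit vector $v$. Let
$$\Psi=G(I-vv^T),\tag{14}$$
where $G$ is an independent $M_0\times n$ standard Gaussian matrix. The kernel of $\Psi$ is a uniformly random subspace of codimension $M_0$ containing $v$.

**Hypothesis H.** For every fixed $\eta\in(0,1)$, no randomized algorithm using polynomially many operations finds $S$ from $\Psi$ with probability at least $1/2$ for all large $k$.

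This hypothesis is unproved. It is a nonnegative variant of hardness assumptions studied for planted sparse vectors [20] and negatively spiked sparse PCA [18,19], and we do not claim that it follows from their signed versions. The amplitudes are continuous because lattice methods can find discrete planted vectors [21].

**Theorem 3 (Conditional limit).** *Assume Hypothesis H. Fix integers $t\ge2$ and $d\ge1$, put $\sigma_t=\sqrt{1-1/t}$, and let*
$$\frac{1+\sigma_t}{3-\sigma_t}<\delta<1.$$
*Then no randomized algorithm using polynomially many operations recovers, with probability at least $2/3$, every block $k$-sparse signal from every matrix with block length $d$ and $\delta_{tk}\le\delta$, for all $k$. This holds even for signals whose non-zero block norms differ by a factor of at most two. For $t=2$ the threshold is $(7+4\sqrt2)/17<0.7446$.*

**Remark 3.** The result is simplest in terms of the restricted condition number $(1+\delta_{tk})/(1-\delta_{tk})$. By [3,4], the convex method works below $\kappa_t=(1+\sigma_t)/(1-\sigma_t)$. Theorem 3 excludes efficient recovery above $\kappa_t+1$. Under Hypothesis H, therefore, the guarantees for small $q$ in [7,8] cannot be attained by IRLS or any other solver in polynomial time.

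*Proof of Theorem 3.* Given $\Psi$, define
$$\Phi=\begin{pmatrix}\Psi/\sqrt{M_0}\\ \mathbf 1^T/\sqrt{tk}\end{pmatrix},\qquad y=(0,\dots,0,1)^T.$$
Then $y=\Phi x$ for a positive multiple $x$ of $v$.

With probability tending to one, $G/\sqrt{M_0}$ has RIP constant $o(1)$ at order $(t+1)k$, since $M_0/(k\log n)\to\infty$ [22]. If $u$ is $tk$-sparse, then $(I-vv^T)u$ is $(t+1)k$-sparse. Hence, uniformly over $tk$-sparse unit vectors $u$,
$$\|\Phi u\|^2=1-\langle v,u\rangle^2+\frac{\langle\mathbf 1,u\rangle^2}{tk}+o(1).\tag{15}$$
This is at most $2+o(1)$.

For the lower bound, replace $v$ by $f=1_S/\sqrt k$. Since $\|v-f\|\le\eta$, this changes (15) by at most $2\eta$. Let $T$ be a set of size $tk$ containing the support of $u$, and put $\varphi=|S\cap T|/k$. The non-zero eigenvalues of $1_T1_T^T/(tk)-f_Tf_T^T$ are roots of
$$X^2-(1-\varphi)X-\varphi+\varphi^2/t.$$
This polynomial is decreasing for $X<0$. Its value at $X=-\sigma_t$ is
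$$(1-\varphi)\bigl(1+\sigma_t-(1+\varphi)/t\bigr)\ge0.$$
So both roots are at least $-\sigma_t$, and (15) is at least $1-\sigma_t-2\eta-o(1)$.

Multiply $\Phi$ and $y$ by $\sqrt{2/(3-\sigma_t)}$. The resulting RIP constant is at most
$$\frac{1+\sigma_t}{3-\sigma_t}+2\eta+o(1),$$
which is below $\delta$ for a small fixed $\eta$. For block length $d$, use $\Phi\otimes I_d$ and $y\otimes e_1$; the block-RIP constant is the same. A recovery algorithm would now find $S$ with probability $2/3-o(1)$, contrary to Hypothesis H. ∎

We close with unconditional evidence for the hypothesis. An algorithm that finds $S$ would distinguish $\Psi$ from $G$, since any $k$ columns of $G$ are almost surely independent. Polynomials of nearly linear degree do not separate the two distributions.

**Proposition 1.** *If $F$ is a polynomial in the matrix entries of degree at most $D_0=k^2/(32M_0)$, then*
$$|\mathbb EF(\Psi)-\mathbb EF(G)|^2\le(e^{e/k}-1)\operatorname{Var}F(G).$$

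*Proof.* Suppose the rows have covariance $I+\beta vv^T$ with $\beta>-1$. By the spiked Wishart formula of [23], the squared expectations of the non-constant orthonormal Hermite polynomials of degree at most $D_0$ sum to
$$\mathbb E\sum_{1\le j\le D_0/2}\binom{M_0/2+j-1}{j}\beta^{2j}\langle v,v'\rangle^{2j},\tag{16}$$
where $v'$ is an independent copy of $v$. Both sides of this identity are polynomials in $\beta$, so it also holds at $\beta=-1$. By the Cauchy–Schwarz inequality it suffices to bound (16) there.

The supports of $v$ and $v'$ share exactly $l$ points with probability at most $\binom kl(k/n)^l\le k^{-l}/l!$. In that case $0\le\langle v,v'\rangle\le4l/k$. The inner sum vanishes for $l=0$. For $l\ge1$, the inequality $l^{2j}\le(2j)!\,e^l$ bounds it by
$$\sum_j\frac{M_0^j}{j!}\Bigl(\frac{4l}k\Bigr)^{2j}\le e^l\sum_{j\ge1}\Bigl(\frac{16M_0D_0}{k^2}\Bigr)^j\le e^l.$$
Summing over $l\ge1$ gives $e^{e/k}-1$. ∎

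## 8 Conclusion

We have shown that $1/\sqrt2$, the sharp RIP constant for convex recovery, is not a barrier for polynomial-time recovery. Under $\delta_{2k}\le0.72$, all block-sparse signals can be recovered exactly, and all signals stably, for arbitrary block sizes. Under Hypothesis H, the largest constant attainable in polynomial time lies between $0.72$ and $(7+4\sqrt2)/17$. In that case non-convexity gives an efficient algorithm a real advantage, but much less than the theory of global $l_q$ minimizers suggests.

The exact threshold within this interval remains open. Algorithm 1 works with moments of a very large fixed degree and is not a practical solver, so it is natural to ask whether a fast method can also pass $1/\sqrt2$. It would also be desirable to derive Theorem 3 from a worst-case complexity assumption.
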